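# Controllability of Formations on Convex Analytic Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents a formation needs in order to be controllable in a curved space. The agents move along geodesics, toward or away from their out-neighbors in a directed graph, on a convex real-analytic Riemannian manifold $M$ of dimension $n\ge2$. Let $\mu$ be the least number of points lying in no proper closed connected totally geodesic submanifold of $M$. We find a number $\tau\in\{\mu,\mu+1\}$, depending only on $M$, such that the system is approximately path-controllable over a path-connected, open dense set if and only if every maximal strong component of the graph has at least $\tau$ vertices. For $n\ge3$, the Euclidean value $\tau=n+2$ occurs exactly when the curvature is constant, whereas $\tau=3$ as soon as the 3-jet of the metric is generic at one point. We also determine $\tau$ for every such $M$ of dimension three.

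## I. Introduction

Consider $N$ agents $x_1,\dots,x_N$ on a real-analytic Riemannian manifold $M$ of dimension $n\ge2$. We assume throughout that $M$ is **convex**: for every $x$, the map $\exp_x$ is a diffeomorphism from its maximal domain $\Omega_x\subseteq T_xM$ onto $M$. Analytic Hadamard manifolds, open hemispheres, and small balls in any analytic Riemannian manifold are convex. The inverse $\log_xy$ is analytic in $(x,y)$ and gives the position of $y$ as seen from $x$. Given a directed graph $G=(V,E)$ with $V=\{1,\dots,N\}$, the agents obey

$$\dot x_i=\sum_{j:\ i\to j\in E}u_{ij}(t)\,\log_{x_i}x_j, \tag{1}$$

where the controls $u_{ij}$ are integrable real functions.

In $\mathbb R^n$ we have $\log_xy=y-x$. For this case, Chen, Belabbas and Başar [1] proved approximate path-controllability over a path-connected, open dense set when every maximal strong component of $G$ has at least $n+2$ vertices. The same number appears for undirected graphs [2] and for ensembles of formations [3]. The directed triangle in the plane is studied in [4]. On manifolds, (1) with constant positive gains is the continuous-time form of the Riemannian consensus law [5]. We know of no controllability result for (1) on a curved space.

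Here we ask which property of the space the number $n+2$ measures. One obstruction is evident: agents that start in a totally geodesic submanifold stay in it. Generic smooth metrics have no such submanifolds of intermediate dimension, by Murphy and Wilhelm [6] and Lytchak and Petrunin [7], so the convex hull of three points then typically has interior. This does not imply controllability. In building a hull one keeps every point constructed so far, whereas an agent that moves gives up its old position. A formation could therefore have conserved quantities that no submanifold of $M$ accounts for. In [1] these are excluded by a computation with zero row-sum matrices, which is not available on a curved space.

Our main contribution is to show that one spare agent excludes them on every $M$. The proof uses the symmetry that exchanges the spare agent with another agent. We then compute the exact number of agents for several classes of spaces. For $n\ge3$, constant curvature turns out to be the worst case, and generically a directed triangle is controllable, however large $n$ is.

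We enlarge families of vector fields by conjugation and limits, as in the Lie saturate method of Jurdjevic and Kupka (see [8]). The spare agent is analogous to a redundant generator in the theory of Nielsen moves [9]. Jacobi operators and their derivatives are used to study convex sets in [7].

Section II states the results and reduces them to complete graphs. Section III proves them, and Section IV concludes. Two computations are deferred to the Appendix.

## II. Preliminaries and Statement of the Main Results

### A. Digraphs and geodesic subspaces

A strongly connected component of $G$ is **maximal** if no edge leaves it. From every vertex there is a path to a maximal component. The **transitive closure** $\overline G$ has an edge $i\to j$, for $i\ne j$, whenever $G$ has a path from $i$ to $j$.

Write $\gamma_t(x,y):=\exp_x(t\log_xy)$. For a linear subspace $W\subseteq T_cM$, set
$$M_c(W):=\exp_c(W\cap\Omega_c).$$
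This is a closed connected analytic submanifold, since $\Omega_c$ is star-shaped.

Let $S$ be a closed connected submanifold of $M$. We call $c$ a **center** of $S$ if $\gamma_t(c,y)\in S$ for all $y\in S$ and $t\in[0,1]$. In that case $S$ is open and closed in $M_c(T_cS)$, so

$$S=M_c(T_cS). \tag{2}$$

A **geodesic subspace** is a closed connected totally geodesic submanifold. It contains every geodesic tangent to it, so it satisfies (2) at each of its points, and each of its points is a center.

**Definition 1.** A configuration $q\in M^m$ is **non-degenerate** if no proper geodesic subspace contains all its points. We denote by $\mu=\mu(M)$ the least $m$ for which such a configuration exists.

Two points lie on a geodesic, and $q$ is non-degenerate if the vectors $\log_{x_1}x_j$ span $T_{x_1}M$. Hence $3\le\mu\le n+1$.

### B. Configuration space

Let $P:=M^N$, with the product metric.

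**Definition 2.** System (1) is **approximately path-controllable** over $Q\subseteq P$ if, for every continuous $\hat p:[0,T]\to Q$ and every $\epsilon>0$, it has a solution with $p(0)=\hat p(0)$ and $\operatorname{dist}(p(t),\hat p(t))<\epsilon$ on $[0,T]$.

**Theorem 1.** *Let $M$ be convex and analytic, with $n\ge2$. There is a number $\tau(M)\in\{\mu,\mu+1\}$ such that, for every digraph $G$, the following are equivalent:*

1. *System (1) is approximately path-controllable over a path-connected, open dense subset of $P$.*
2. *Every maximal component of $G$ has at least $\tau(M)$ vertices.*

Both values occur, as the next theorem shows. For $v\in T_cM$, define the operators
$$J_vw:=R(w,v)v,\qquad J'_vw:=(\nabla_vR)(w,v)v,$$
where $R$ is the curvature tensor. They are symmetric and annihilate $v$.

**Theorem 2.** *Let $M$ be convex and analytic, with $n\ge3$.*

1. *If $M$ has constant sectional curvature, then $\tau=n+2$. Otherwise $\tau\le n+1$.*
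2. *Suppose that, for one tangent vector $v\neq0$, the restrictions of $J_v$ and $J'_v$ to $v^\perp$ generate a Lie algebra containing $\mathfrak{sl}(v^\perp)$. Then $\tau=3$. This hypothesis holds whenever the 3-jet of the metric at a given point lies outside a proper algebraic subset.*
3. *If $M$ is the space of real symmetric positive definite $r\times r$ matrices, $r\ge3$, with the metric $\langle a,b\rangle_x=\operatorname{tr}(x^{-1}ax^{-1}b)$, then $\tau=3$.*
4. *Let $n=3$ and suppose the curvature is not constant. Then $\tau=4$ if some nonempty open subset of $M$ is a warped product $dt^2+f(t)^2g_0$, with $g_0$ a metric on a surface. Otherwise $\tau=3$.*

For example, formations of positive definite $10\times10$ matrices need $57$ agents in the Euclidean metric and three in the metric of part 3. As in [1], switching graphs are covered by a corollary.

**Corollary 3.** *Let $G(t)$ be a piecewise constant digraph on $V$, with finitely many switches in each bounded interval. If every $G(t)$ satisfies condition 2 of Theorem 1, then (1) is approximately path-controllable over a path-connected, open dense set that depends only on $M$ and $N$.*

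### C. Non-degenerate configurations

A **word** is an analytic map $M^m\to M$ obtained from the projections $x_1,\dots,x_m$ by finitely many operations $(z',z'')\mapsto\gamma_t(z',z'')$ with $t\in[0,1]$. The values of all words at $q$ form the convex hull $C(q)$. The following lemma is the analytic version of a standard argument on convex sets [10].

**Lemma 4.** *A configuration $q$ is non-degenerate if and only if $C(q)$ has nonempty interior. For $m\ge\mu$, the non-degenerate configurations are open and dense in $M^m$.*

*Proof.* Let $\Sigma\subseteq C(q)$ be a smooth submanifold of the largest possible dimension $d$. For $x\in\Sigma$ and $y\in C(q)$ we have $\log_xy\in T_x\Sigma$. Otherwise the map $(x',t)\mapsto\gamma_t(x',y)$, with $x'\in\Sigma$, would have rank $d+1$ at $(x,0)$, and would give a submanifold of $C(q)$ of dimension $d+1$.

Hence $C(q)\subseteq M_x(T_x\Sigma)$ for every $x\in\Sigma$. In particular, $\Sigma$ is open in $M_x(T_x\Sigma)$, so its second fundamental form vanishes at $x$. Now fix $x$. The second fundamental form of $M_x(T_x\Sigma)$ vanishes on the open subset $\Sigma$, and by analyticity everywhere. Thus $q$ lies in a geodesic subspace of dimension $d$, and $d=n$ if $q$ is non-degenerate. The converse holds because a geodesic subspace containing $q$ contains $C(q)$.

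By this and (2), $q$ is non-degenerate exactly when there are words $z_1,\dots,z_n$ for which the vectors $\log_{x_1}z_k(q)$ are independent. The second assertion follows by analyticity. ∎

### D. Orbits and the rank condition

We write $T_pP=\bigoplus_iT_{x_i}M$. Let $g_{ij}$ be the vector field whose only nonzero component is $\log_{x_i}x_j\in T_{x_i}M$. Its flow at time $t\ge0$ replaces $x_i$ by $\gamma_{1-e^{-t}}(x_i,x_j)$. Let $\mathcal L$ be the Lie algebra generated by the $g_{ij}$ with $i\to j\in E$, and let $\mathcal L_p$ be its evaluation at $p$. Set
$$Q_G:=\{p\in P\mid\mathcal L_p=T_pP\}.$$
For the complete digraph on $m$ vertices we write $Q_m$. A smooth vector field on an open subset of $P$ is **admissible** if its value at each $p$ lies in $\mathcal L_p$.

We use three known facts.

**(F1)** The orbits of (1) are connected immersed submanifolds with tangent spaces $\mathcal L_p$, and a submanifold of $P$ that lies in an orbit and has the same dimension is open in it [11], [12]. Consequently, brackets of admissible fields are admissible, and their local flows preserve each orbit and the distribution $p\mapsto\mathcal L_p$. The connected components of $Q_G$ are the open orbits.

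**(F2)** Any two points of a connected open subset of $Q_G$ are joined, inside that subset, by a trajectory with piecewise constant controls. This is the Rashevsky–Chow theorem [8].

**(F3)** The common zero set $Z$ of any family of analytic functions on $P$ is an analytic subset [13]. If $Z\ne P$, then $P\setminus Z$ is dense, and it is disconnected if and only if $Z$ has codimension one. The "if" part follows from Alexander duality, because $P$ is contractible and $Z$ has a fundamental class modulo 2 [14].

Note that (F3) applies to $Z=P\setminus Q_G$.

**Lemma 5.** *Condition 1 of Theorem 1 holds if and only if $Q_G$ is nonempty and connected. In that case, curves in $Q_G$ can be approximated with $p(T)=\hat p(T)$.*

*Proof.* If $Q_G$ is nonempty, it is open and dense. Cut a curve in $Q_G$ into finitely many arcs, each lying in a connected open subset of $Q_G$ of diameter less than $\epsilon$. Join the ends of each arc by (F2), and rescale time.

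Conversely, suppose condition 1 holds over $Q$. The set where $\dim\mathcal L_p$ is maximal is open, so it contains some $p\in Q$. If this dimension were less than $nN$, the Frobenius theorem would give a nonconstant first integral near $p$, and a short curve along which it varies could not be approximated. So the orbit of $p$ is open. Its closure contains $Q$, so it is the only open orbit. ∎

**Lemma 6.** *Let $D\subseteq Q_m$ be open and dense in $M^m$. Suppose that any two configurations in $D$ that differ in only one agent lie in the same orbit. Then $Q_m$ is connected.*

*Proof.* Let $O$ and $O'$ be open orbits. The pairs $(p,p')$ for which all the configurations $(x'_1,\dots,x'_k,x_{k+1},\dots,x_m)$, $0\le k\le m$, lie in $D$ form a dense set. Choosing such a pair in $O\times O'$ gives $O=O'$. ∎

### E. Reduction to complete graphs

Let the maximal components of $G$ have $N_1,\dots,N_k$ vertices, and let $p_1,\dots,p_k$ be the corresponding sub-configurations of $p$.

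**Proposition 7.** *We have $Q_G=\{p\in P\mid p_a\in Q_{N_a}\text{ for }a=1,\dots,k\}$.*

To prove this, we first establish a lemma, whose first part is shown in [1] for $\mathbb R^n$ by matrix commutators. Call agent $j$ **free** on an open set $U\subseteq P$ if $T_{x_j}M\subseteq\mathcal L_p$ for all $p\in U$.

**Lemma 8.**

1. *The digraphs $G$ and $\overline G$ give the same spaces $\mathcal L_p$.*
2. *If agent $j$ is free on $U$ and $G$ has a path from $i$ to $j$, then agent $i$ is free on $U$.*

*Proof.* Let $i,j,l$ be distinct, with $g_{ij}$ and $g_{jl}$ admissible. The differential of the flow of $g_{jl}$ is the identity on the summand $T_{x_i}M$. Pulling back $g_{ij}$ by this flow shows that $\log_{x_i}\gamma_s(x_j,x_l)\in\mathcal L_p$ for $0\le s<1$. Letting $s\to1$ shows that $g_{il}$ is admissible. Part 1 follows by induction on the length of a path.

For part 2, let $X$ be any vector field on $M$, acting on agent $j$ alone. It is admissible on $U$. Its bracket with $g_{ij}$ is $d(\log_{x_i})_{x_j}X(x_j)\in T_{x_i}M$, and $d(\log_{x_i})_{x_j}$ is invertible. ∎

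*Proof of Proposition 7.* We may replace $G$ by $\overline G$, in which the maximal components are complete. No edge leaves such a component, so the projection of $\mathcal L_p$ to its coordinates is the corresponding space for the complete digraph. Hence $p\in Q_G$ implies $p_a\in Q_{N_a}$ for all $a$. Conversely, on the open set where every $p_a\in Q_{N_a}$, the agents of the maximal components are free. By Lemma 8, so are all the others. ∎

## III. Lie Algebra of Control Vector Fields

### A. A spare agent

We now verify the rank condition on complete digraphs.

**Proposition 9.** *If $q^0\in M^m$ is non-degenerate, then $\{q^0\}\times M\subseteq Q_{m+1}$.*

We prove this through two lemmas. Write configurations of $m+1$ agents as $(q,y)$, with $q=(x_1,\dots,x_m)$. Let $O$ be the orbit of $p^0:=(q^0,x_1^0)$, in which the spare agent $y$ coincides with agent 1.

**Lemma 10.** *There are a submanifold $Y\subseteq M^m$ through $q^0$, and closed connected submanifolds $S(q)\subseteq M$, $q\in Y$, of a common dimension $d$, such that*
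$$B:=\{(q,y)\mid q\in Y,\ y\in S(q)\}$$
*is a submanifold of $M^{m+1}$ and an open neighborhood of $p^0$ in $O$. The projection $B\to Y$ is a submersion, and each $x_i$ is a center of $S(q)$.*

*Proof.* Trivialize $TM$ near $x_1^0$ and use the coordinates $(q,w)$, where $w=\log_{x_1}y\in\Omega_{x_1}$. The flow of $g_{m+1,1}$ is $(q,w)\mapsto(q,\lambda w)$, with $0<\lambda\le1$. So for $X=(a,b)\in\mathcal L$, the pullback
$$\big(a(q,\lambda w),\ \lambda^{-1}b(q,\lambda w)\big)$$
lies in $\mathcal L_{(q,w)}$. Multiplying by $\lambda$ and letting $\lambda\to0$ shows that
$$X^{\rm v}:=\big(0,\ b(q,0)\big)$$
is admissible. Subtracting $\lambda^{-1}X^{\rm v}$ from the pullback and letting $\lambda\to0$ shows that
$$X^{\rm h}:=\big(a(q,0),\ \partial_wb(q,0)\,w\big)$$
is admissible. Let $H(q)$ and $W(q)$ be the spaces of values $a(q,0)$ and $b(q,0)$ as $X$ ranges over $\mathcal L$. Then $\mathcal L_{(q,0)}=H(q)\oplus W(q)$.

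Choose fields $a_1(\cdot,0),\dots,a_s(\cdot,0)$ whose values form a basis of $H(q^0)$. Composing their flows for small times, starting at $q^0$, gives an $s$-dimensional submanifold $Y$. The fields $X^{\rm h}$ are tangent to $\{w=0\}$, so $Y\times\{0\}\subseteq O$. Thus $\dim H+\dim W=\dim O$ on $Y$. Neither dimension can drop near $q^0$. After shrinking $Y$, the spaces $W(q)$ therefore form a smooth vector bundle over $Y$, of rank $d=\dim O-s$.

Put $S(q):=M_{x_1}(W(q))$. Then $B$ is a submanifold of dimension $s+d$ that submerses onto $Y$. The flows of the fields $X^{\rm v}$ show that $B\subseteq O$, so $B$ is open in $O$.

Finally, $g_{m+1,i}$ is tangent to $B$ and does not move $q$. Hence $y\mapsto\log_yx_i$ is tangent to the closed submanifold $S(q)$, and its flow preserves $S(q)$. So $x_i$ is a center. ∎

In the product coordinates $(q,y)$, Lemma 10 gives

$$(0;\xi)\in\mathcal L_{(q,y)}\iff\xi\in T_yS(q),\qquad\text{for }(q,y)\in B. \tag{3}$$

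Let $\sigma$ exchange $x_1$ and $y$. It permutes the control vector fields and fixes $p^0$, so it preserves $\mathcal L$ and $O$. Thus $B\cap\sigma B$ is a neighborhood of $p^0$ in $B$. Choose an open neighborhood $Y_0$ of $q^0$ in $Y$, and a convex ball $U$ around $x_1^0$, such that

$$q\in Y_0,\quad y\in S(q)\cap U\quad\Longrightarrow\quad\sigma(q,y)\in B. \tag{4}$$

Call a word $z$ **adapted** if, for every $q\in Y_0$,
$$z(q)\in S(q)\qquad\text{and}\qquad\partial_1z(q)\big(T_{x_1}S(q)\big)\subseteq T_{z(q)}S(q),$$
where $\partial_1$ is the derivative with respect to $x_1$. The projections $x_1,\dots,x_m$ are adapted.

**Lemma 11.**

1. *Let $z',z''$ be adapted, and suppose that $z'(q)$ and $z''(q)$ are centers of $S(q)$ for all $q\in Y_0$. Then $\gamma_t(z',z'')$ is adapted for $t\in[0,1]$.*
2. *If $z$ is adapted, $q\in Y_0$ and $z(q)\in U$, then $z(q)$ is a center of $S(q)$.*

*Proof.* In part 1, both $\gamma_t(z'(q),\cdot)$ and $\gamma_t(\cdot,z''(q))$ map $S(q)$ into itself. The claim follows from the chain rule.

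For part 2, write $z=z(q)$ and $q':=(z,x_2,\dots,x_m)$. By (4), $(q',x_1)\in B$. We show that $S(q')=S(q)$.

Let $\xi\in T_{x_1}S(q)$ and $\tilde\xi:=(\xi,0,\dots,0)\in T_qM^m$. Apply $\sigma$ to (3) at its fixed point $(q,x_1)$. This gives $(\tilde\xi;0)\in\mathcal L_{(q,x_1)}=T_{(q,x_1)}B$, so $\tilde\xi\in T_qY$. The graph of the word over $Y_0$ lies in $B$, and hence
$$\big(\tilde\xi;\ \partial_1z(q)\,\xi\big)\in\mathcal L_{(q,z)}.$$
Since the word is adapted, (3) shows that $(0;\partial_1z(q)\,\xi)\in\mathcal L_{(q,z)}$ too. Subtracting, we get $(\tilde\xi;0)\in\mathcal L_{(q,z)}$. Applying $\sigma$ gives $(0;\xi)\in\mathcal L_{(q',x_1)}$, which by (3) means $\xi\in T_{x_1}S(q')$.

Thus $S(q)$ and $S(q')$, both of dimension $d$, have the same tangent space at $x_1$. Both have $x_2$ as a center. By (2), each corresponds to a linear subspace in the chart $\log_{x_2}$, and a linear subspace is determined by its tangent space at any one point. So $S(q)=S(q')$. By Lemma 10 applied to $q'$, the point $z$ is a center of this submanifold. ∎

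*Proof of Proposition 9.* Let $y_j:=\gamma_\epsilon(x_1,x_j)$ for $1\le j\le m$. For small $\epsilon>0$, and after shrinking $Y_0$, these words take values in $U$ on $Y_0$. By Lemma 11 they are adapted and their values are centers. Since $U$ is convex, Lemma 11 and induction give the same conclusion for every word in $y_1,\dots,y_m$. Hence
$$C\big(y_1(q^0),\dots,y_m(q^0)\big)\subseteq S(q^0).$$
By (2), a geodesic subspace containing $y_1=x_1$ and $y_j$ contains $x_j$. So the configuration on the left is non-degenerate. Lemma 4 now gives $d=n$, that is, $B=Y\times M$.

The field $g_{i,m+1}$ is tangent to $B$ at $(q^0,y)$ for every $y\in M$. The vectors $\log_{x_i^0}y$ span $T_{x_i^0}M$, so $Y$ is open in $M^m$. Therefore $O$ is an open orbit containing $\{q^0\}\times M$. ∎

*Proof of Theorem 1.* The orbit of a configuration in a geodesic subspace $S$ stays in $S^m$. So $Q_m$ contains no degenerate configuration, and it is empty for $m<\mu$.

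For $m>\mu$, let $D$ be the set of configurations that remain non-degenerate when any one agent is removed. It is open and dense by Lemma 4. By Proposition 9 it satisfies the hypotheses of Lemma 6, so $Q_m$ is nonempty and connected.

Set $\tau:=\mu$ if $Q_\mu$ is nonempty and connected, and $\tau:=\mu+1$ otherwise. By Proposition 7, $Q_G$ is the product of the sets $Q_{N_a}$ and copies of $M$. It is therefore nonempty and connected exactly when all $N_a\ge\tau$. Lemma 5 finishes the proof. ∎

*Proof of Corollary 3.* Intersect the sets $Q_G$ over the finitely many digraphs on $V$ that satisfy condition 2. By (F3), each complement has codimension at least two, so the intersection is open, dense and connected. Apply Lemma 5 between consecutive switching times, with exact endpoints. ∎

### B. Three agents

We next treat the complete digraph on three vertices, where no agent is spare. Use the coordinates
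$$c=x_1,\qquad v=\log_cx_2,\qquad w=\log_cx_3.$$
Let $\mathcal V$ be the Lie algebra of admissible analytic fields that move only agent 3. We identify such a field with its $w$-component $F(c,v,w)\in T_cM$.

**Lemma 12.** *If $F\in\mathcal V$, then the term $F_{ab}$ of degree $a$ in $v$ and degree $b$ in $w$ of its Taylor series at $v=w=0$ belongs to $\mathcal V$. In particular, $\mathcal V$ contains*
$$v,\qquad w,\qquad J_vw,\qquad J'_vw,\qquad J_wv.$$

*Proof.* Pulling back by the flows of $g_{21}$ and $g_{31}$ shows that $F(c,\lambda_1v,\lambda_2w)$ is admissible for $\lambda_1,\lambda_2\in(0,1]$. Differentiating at $\lambda_1=\lambda_2=0$ proves the first claim.

Now take $F=g_{32}$, that is,
$$F=(d\exp_c)_w^{-1}\log_{\exp_cw}(\exp_cv).$$
At $w=0$ it equals $v$. The Christoffel symbols of normal coordinates vanish at $c$, so the part of $F$ linear in $w$ is the covariant derivative at $c$, along $w$, of the field $x\mapsto\log_xx_2$. This is $\eta'(0)$, where $\eta$ is the Jacobi field along $s\mapsto\exp_c(sv)$ with $\eta(0)=w$ and $\eta(1)=0$.

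In a parallel frame, $\eta''+K(s)\eta=0$, with $K(s)=J_v+sJ_v'+O(|v|^4)$. Hence $\eta(s)=(1-s)w+O(|v|^2)$, and

$$\eta'(0)=-w+\int_0^1(1-s)K(s)\eta(s)\,ds=-w+\tfrac13J_vw+\tfrac1{12}J'_vw+O(|v|^4). \tag{5}$$

The part of $F$ linear in $v$ is $(d\exp_c)_w^{-1}(d\log_{x_3})_c\,v$. In a parallel frame along the geodesic from $c$ to $x_3$, both factors equal $I+\frac16J_w+O(|w|^3)$. So $F_{12}=\frac13J_wv$. ∎

Let $\mathcal U\subseteq M^3$ be the open set where the values of $\mathcal V$ span $T_{x_3}M$. By Lemma 8, $\mathcal U\subseteq Q_3$.

**Lemma 13.** *Suppose that, for $(x_1,x_2)$ in an open dense subset of $M^2$, the slice $\{x_3\mid(x_1,x_2,x_3)\in\mathcal U\}$ contains a connected dense subset of $M$. Then $\tau=3$.*

*Proof.* Each such slice is connected, so it lies in one orbit. The union of these slices is open and dense in $M^3$. Let $D$ be the intersection of its images under all permutations of the agents. Lemma 6 shows that $Q_3$ is nonempty and connected. ∎

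*Proof of Theorem 2, part 2.* Iterated commutators of $J_v$ and $J'_v$ annihilate $v$ and restrict to elements of $\mathfrak{sl}(v^\perp)$. The hypothesis says that $(n-1)^2-1$ of them are independent for one $v$. By analyticity, this holds on an open dense subset of $TM$.

For $(c,v)$ in that subset, Lemma 12 shows that the values of $\mathcal V$ include $v$ and $\mathfrak{sl}(v^\perp)\,w$. These span $T_cM$ whenever $w\notin\mathbb Rv$. Since $n\ge3$, the set $\Omega_c\setminus\mathbb Rv$ is connected and dense in $\Omega_c$, and Lemma 13 applies.

For fixed $c$ and $v$, failure of the hypothesis is an algebraic condition on the 3-jet of the metric. It remains to exhibit one jet that satisfies the hypothesis. Let $K_0,K_1$ be symmetric matrices of size $n-1$. The metric
$$\big(1-\langle(K_0+tK_1)y,y\rangle\big)\,dt^2+|dy|^2$$
has $J_v=K_0$ and $J_v'=K_1$ on $v^\perp$, for $v=\partial_t$ at the origin. Take $K_0=\operatorname{diag}(k_i)$ with the differences $k_i-k_j$, $i\ne j$, all distinct, and take $K_1$ with no zero entry. By Vandermonde's determinant, the matrices $\operatorname{ad}_{K_0}^{\,l}K_1$, $l\ge1$, span all matrices with zero diagonal. These generate $\mathfrak{sl}(n-1)$. ∎

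Part 3 concerns a space with $\nabla R=0$, to which part 2 does not apply. We prove it in the Appendix.

### C. Constant curvature and dimension three

*Proof of Theorem 2, part 1.* In constant curvature, every $M_c(W)$ is totally geodesic near $c$, and by analyticity everywhere. Hence $\mu=n+1$, and $n+1$ points are degenerate exactly when
$$\det(\log_{x_1}x_2,\dots,\log_{x_1}x_{n+1})=0,$$
for a fixed orientation of $M$. This determinant takes both signs and does not vanish on $Q_{n+1}$. So $Q_{n+1}$ is not both dense and connected, and $\tau=n+2$.

It remains to show that $\mu=n+1$ forces constant curvature. This is Cartan's classical argument for the axiom of planes. Given a hyperplane $H\subset T_cM$, take $c$ and $n-1$ further points whose logarithms at $c$ span $H$. These $n$ points are degenerate, so $H$ is tangent to a geodesic subspace, and $R(w,v)v\in H$ for $v,w\in H$. Intersecting over all $H$ containing $v$ and $w$ gives $J_vw\in\operatorname{span}(v,w)$. Thus $J_v$ is scalar on $v^\perp$ for every $v$, and all planes at $c$ have the same sectional curvature. By Schur's lemma, the curvature is constant. ∎

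For part 4 we need the following lemma, proved in the Appendix.

**Lemma 14.** *Let $n=3$ and suppose the curvature is not constant. The degenerate triples form a set of codimension one in $M^3$ if and only if some nonempty open subset of $M$ is a warped product $dt^2+f(t)^2g_0$.*

*Proof of Theorem 2, part 4.* By the preceding proof, $\mu=3$. We show that $Q_3$ contains every non-degenerate triple $p$. The result then follows from (F3) and Lemma 14.

For such a triple, $v$ and $w$ span a plane $\Pi$. Put $\Sigma:=M_c(\Pi)$. By Lemma 12, and its counterpart for agent 2, the linear fields that add multiples of $v$ or $w$ to either of these vectors are admissible. So the orbit of $p$ contains $(c,y',y)$ for all $(y',y)\in\Sigma^2$ near $(x_2,x_3)$.

Suppose that $\log_yy'\in T_y\Sigma$ for all these pairs. By analyticity the same holds on all of $\Sigma^2$, so $\Sigma$ is totally geodesic, contrary to non-degeneracy. Hence $g_{32}$ is transverse to $\Sigma$ at some point of the orbit. There the fields $v$, $w$ and $g_{32}$ span $T_yM$. The orbit of $p$ thus meets $\mathcal U$, and $p\in Q_3$. ∎

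## IV. Conclusions

On a convex analytic Riemannian manifold, controllability of the formation system (1) over a path-connected, open dense set depends on the graph only through the size of its smallest maximal component. The required size is $\mu$ or $\mu+1$. The Euclidean number $n+2$ thus consists of $n+1$ points that span the space and one spare agent, and for $n\ge3$ it characterizes constant curvature.

In dimensions $n\ge4$ we have decided between $\mu$ and $\mu+1$ only for the classes in Theorem 2. A general criterion remains open. So does the question whether $Q_m$ always consists of all non-degenerate configurations.

## Appendix

*Proof of Theorem 2, part 3.* This space is a homogeneous Hadamard manifold with $\nabla R=0$. At the identity, its tangent vectors are symmetric matrices and $R(a,b)e=-\frac14[[a,b],e]$. Applying an isometry, we take $c=I$ and $v=\operatorname{diag}(v_1,\dots,v_r)$. For an open dense set of pairs $(x_1,x_2)$, we have $\operatorname{tr}v\neq0$, and the numbers $(v_i-v_j)^2$, $i<j$, are distinct and nonzero. Fix such a pair, and let $\mathcal V_0$ be the Lie algebra of restrictions of $\mathcal V$ to the corresponding slice. Write $\partial_{ij}$ for the coordinate field of $w_{ij}=w_{ji}$.

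The Jacobi equation in the proof of Lemma 12 now has constant coefficients. Its solution gives
$$\eta'(0)_{ij}=-(\theta\coth\theta)\,w_{ij},\qquad\theta=\tfrac12(v_i-v_j).$$
All even Taylor coefficients of $\theta\coth\theta$ are nonzero. By Lemma 12, $\mathcal V_0$ therefore contains $\sum_{i<j}(v_i-v_j)^{2l}w_{ij}\partial_{ij}$ for every $l\ge1$. By Vandermonde's determinant, it contains each field $w_{ij}\partial_{ij}$ with $i<j$.

It also contains $-4J_wv=[w,[w,v]]$, whose $(i,j)$ entry is
$$\sum_k(v_i+v_j-2v_k)\,w_{ik}w_{kj}.$$
The operators $\operatorname{ad}(w_{ij}\partial_{ij})$, $i<j$, commute and act diagonally on monomial vector fields. So each joint eigencomponent of this field lies in $\mathcal V_0$. The components with nonzero weight are
$$(v_i+v_j-2v_k)\,w_{ik}w_{kj}\,\partial_{ij}\quad(i,j,k\text{ distinct}),\qquad 2(v_i-v_k)\,w_{ik}^2\,(\partial_{ii}-\partial_{kk})\quad(i\neq k).$$
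Their constant factors are nonzero by the choice of $v$.

Suppose that at most one entry $w_{ij}$ with $i<j$ vanishes. We obtain $\partial_{ij}$ from $w_{ij}\partial_{ij}$ if $w_{ij}\ne0$. Otherwise we obtain it from $w_{ik}w_{kj}\partial_{ij}$, using $r\ge3$. The pairs $\{i,k\}$ with $w_{ik}\ne0$ form a connected graph, so we also obtain all traceless diagonal matrices. The field $v$ supplies the trace. Hence the slice of $\mathcal U$ contains the complement of finitely many linear subspaces of codimension two, and Lemma 13 applies. ∎

*Proof of Lemma 14.* The local geometry used here is classical, and we give the details for completeness. Let $\mathcal P$ be the set of tangent planes of two-dimensional geodesic subspaces. It lies in the five-dimensional bundle $\pi:\operatorname{Gr}_2(TM)\to M$. Collinear triples have codimension two in $M^3$. On the other triples, the map $p\mapsto\operatorname{span}(v,w)$ is a submersion onto $\operatorname{Gr}_2(TM)$, and the degenerate triples form the preimage of $\mathcal P$.

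In a warped product $dt^2+f(t)^2g_0$, the product of the $t$-interval with a geodesic of $g_0$ is totally geodesic. By analytic continuation, every plane containing $\partial_t$ belongs to $\mathcal P$. These planes form a four-dimensional family. Since $\mu=3$, the degenerate triples then have codimension exactly one.

Conversely, suppose they have codimension one. Passing to a regular point of this analytic set, we find an open subset of $\operatorname{Gr}_2(TM)$ in which $\mathcal P$ is a four-dimensional submanifold. There $\pi|_{\mathcal P}$ has rank at least two. If the rank were two throughout, $\mathcal P$ would locally be an open subset of $\pi^{-1}(M_0)$, for a surface $M_0$. It would then contain a plane $\Pi$ transverse to $M_0$. The nearby tangent planes of the geodesic subspace tangent to $\Pi$ lie in $\mathcal P$, but are not all based on $M_0$, a contradiction. So the rank is three somewhere, and each point of some open set $U\subseteq M$ carries infinitely many planes of $\mathcal P$.

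By the Codazzi equation, the normal of a totally geodesic surface is an eigenvector of the Ricci tensor. By Schur's lemma and analyticity, we may shrink $U$ so that the Ricci tensor is nowhere scalar on it. Having infinitely many eigenlines, it has a double eigenvalue and a simple one. Let $\nu$ be a local unit eigenvector field for the simple eigenvalue.

At each point, all but at most one of the planes of $\mathcal P$ contain $\nu$. Along the corresponding surfaces the normal remains an eigenvector, so by continuity it remains orthogonal to $\nu$ nearby. Thus $\nu$ is tangent to these surfaces, and so are its covariant derivatives along them. These derivatives are also orthogonal to $\nu$. It follows that $\nabla_\nu\nu=0$, and that $\nabla_X\nu$ is parallel to $X$ for infinitely many directions $X\perp\nu$. Therefore
$$\nabla_X\nu=h\,\big(X-\langle X,\nu\rangle\nu\big)\qquad\text{for all }X,$$
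with $h$ a smooth function. This operator is symmetric, so locally $\nu=\operatorname{grad}t$, and the metric is $dt^2+g_t$ with $\partial_tg_t=2h\,g_t$.

For $X,X'\perp\nu$ we compute $R(X,X')\nu=(Xh)X'-(X'h)X$. Hence $Xh=-\operatorname{Ric}(X,\nu)=0$. So $h$ depends only on $t$, and $g_t=f(t)^2g_0$ with $f'/f=h$. ∎
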